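# How much nonlinearity replaces an excluded variable? Sharp thresholds in semiparametric sample selection models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sample selection model with no excluded variable, nonlinearity of the selection probability can identify the outcome coefficients. Kim and Lee (2026) estimate them efficiently when the nonlinearity is fixed. This paper determines how much nonlinearity is needed. Let $\delta$ measure the strength of identification, and let the selection probability have smoothness $s>\max(1,d/2)$ in $d$ continuous covariates. With at least two regressors, the minimax rate is $\min\{1,\max\{n^{-1/2}\delta^{-1},\,n^{-1}\delta^{-2-d/(2s)}\}\}$. Uniformly consistent estimation is possible if and only if $\delta\gg n^{-2s/(4s+d)}$. The semiparametric efficiency bound is uniformly attainable if and only if $\delta\gg n^{-s/(2s+d)}$. One estimator achieves all of this without knowledge of $\delta$. We also construct a confidence set that has diameter of the optimal order and is uniformly valid without any identification condition.

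## 1 Introduction

Researchers who correct for sample selection often have no variable that affects selection but not the outcome. They must then rely on functional form. The usual objection is that functional form may carry very little information. In the model of Heckman (1979), for instance, the selection correction can be nearly collinear with the regressors (Leung and Yu, 1996). Answering this objection requires knowing how much nonlinearity is enough, and how to proceed when there may be too little.

We study these questions in the model
$$Y=DY^*,\qquad E[Y\mid X,D=1]=X^\top\beta+\lambda(p(X)),\qquad p(x)=P[D=1\mid X=x],\tag{1.1}$$
where $p$ and $\lambda$ are unknown. If $p$ is a one-to-one function of a linear index, (1.1) does not identify $\beta$, which motivates bounds such as those of Honoré and Hu (2020). Ahn and Powell (1993) and Newey and Powell (1993) recognized the identifying role of nonlinearity, and Escanciano, Jacho-Chávez and Lewbel (2016) developed it for two-step models.

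The closest work is Kim and Lee (2026), KL henceforth. They give sufficient conditions for identification, prove asymptotic normality of a sieve plug-in estimator, and show that a weighted version attains the efficiency bound. Pan and Zhang (2024) construct a locally robust $\sqrt n$-consistent estimator, and Kim (2026) extends the sieve approach to multilayered selection. These limit theorems hold the strength of identification fixed. KL examine weak nonlinearity by simulation.

We extend KL's estimation theorem to every strength of identification and show that the extension is sharp. Let $\delta^2$ be the smallest eigenvalue of the matrix that KL assume to be positive definite. Two thresholds appear:
$$\eta_n=n^{-2s/(4s+d)},\qquad \epsilon_n=n^{-s/(2s+d)}.$$

| Strength | Minimax rate | Efficiency bound |
|---|---|---|
| $\delta\lesssim\eta_n$ | no consistent estimator | not attainable |
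| $\eta_n\ll\delta\lesssim\epsilon_n$ | $n^{-1}\delta^{-2-d/(2s)}$ | not attainable |
| $\delta\gg\epsilon_n$ | $n^{-1/2}\delta^{-1}$ | attained |

A single estimator attains these rates with no logarithmic loss. Our confidence set has diameter of the same order, and it remains valid when $\beta$ is not identified. For a fixed distribution, we also dispense with KL's bounds on the density of $p(X)$ and their conditions on $E[X\mid p(X)]$.

Several of our tools are borrowed. The correction for the estimated selection probability is the one in the influence functions of KL and Pan and Zhang (2024). We use split-sample instruments (Angrist and Krueger, 1995) and a split-sample version (Dufour and Jasiak, 2001) of the test of Anderson and Rubin (1949). The middle row of the table is a counterpart of the many-weak-instrument rate in linear models (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The lower bounds use the random-sign priors of nonparametric testing (Ingster and Suslina, 2003). The difficulty specific to (1.1) is that the identifying variation lies along the level sets of $p$, may be smaller than the error of any estimator of $p$, and must be separated from the unknown function $\lambda$. For weak identification in parametric selection models, see Han and McCloskey (2019) and Song (2026).

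Section 2 describes the model. Section 3 defines the procedures and states the results. Section 4 concludes. All proofs are in the Appendix.

## 2 The model and the strength of identification

We observe $n$ independent copies of $(Y,D,X)$. The covariate vector takes values in $\mathcal X=[0,1]^d\times\mathcal D\subset\mathbb R^k$, where $d\ge1$ and $\mathcal D\subset\{0,1\}^{k-d}$ is not contained in a hyperplane. The factor $\mathcal D$ is absent if $k=d$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and often write $p$ for $p(X)$. For $f$ on $[0,1]$, let $\|f\|_{1,1}$ be the largest of $\sup|f|$, $\sup|f'|$ and the Lipschitz constant of $f'$. Fix $s>d/2$ and $M>2$.

**Assumption 2.1.** *(i) $X$ has a density on $\mathcal X$ with values in $[1/M,M]$. (ii) $1/M\le p\le1-1/M$, and for each value of the discrete covariates $p$ lies in the Hölder ball of order $s$ and radius $M$. (iii) Equation (1.1) holds with $|\beta|\le M$ and $\|\lambda\|_{1,1}\le M$. (iv) $E[Y^4\mid X,D=1]\le M$ and $\sigma^2(X):=\operatorname{Var}(Y\mid X,D=1)\ge1/M$.*

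Let $\mathcal P$ be the class of such laws, each equipped with a pair $(\beta,\lambda)$ satisfying (iii). Identification is not assumed. The range $s>d/2$ is the one in which $p$ can be estimated faster than $n^{-1/4}$, as KL require.

Define $A=E[p\operatorname{Var}(X\mid p)]$, which is the matrix $A$ of KL. For $\mu\in\mathbb R^k$,
$$\mu^\top A\mu=\min_fE\big[p\{\mu^\top X-f(p)\}^2\big].\tag{2.1}$$
The *strength of identification* is $\delta_P=\lambda_{\min}(A)^{1/2}$. It measures how far every linear index is from being a function of $p$. By (2.1), $\beta$ is identified if $\delta_P>0$. If $p$ is a one-to-one function of a linear index, then $\delta_P=0$.

Our coverage result uses only Assumption 2.1. For rates we need some additional regularity. Fix a constant $M'$, a nondecreasing function $\omega$ with $\omega(0+)=0$, and a compact set $\Sigma\subset L^1(\mathcal X)$.

**Assumption 2.2.** *(i) $P[p(X)\in E]\le\omega(\operatorname{Leb}E)$ for all Borel sets $E$. (ii) $\delta_P>0$, and there is $m:[0,1]\to\mathbb R^k$ with $\|m\|_{1,1}\le M'$ and $E|A^{-1/2}\{X-m(p)\}|^4\le M'$. (iii) $\sigma^2\in\Sigma$.*

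Let $\mathcal P^+$ be the class satisfying both assumptions, and let $\mathcal P(\delta)=\{P\in\mathcal P^+:\delta_P\ge\delta\}$.

Part (ii) says that a linear index that is nearly a function of $p$ is nearly a smooth function of $p$. The function $m$ need not be $E[X\mid p]$. Indeed, any one law in $\mathcal P$ for which $\delta_P>0$ and $p(X)$ has a density satisfies Assumption 2.2 with $m=0$ and suitable $(M',\omega,\Sigma)$. The assumption also holds uniformly for small departures from a linear index.

**Proposition 2.1.** *Consider laws in $\mathcal P$ with $G(p(x))=x^\top\theta+\tau\psi(x)$, where $\theta_1=1$, $G$ is strictly increasing with $\|G\|_{1,1}<\infty$, and $\psi$ and $\partial\psi/\partial x_1$ are continuous. Suppose that no nontrivial linear combination of $\psi(x),x_2,\dots,x_k$ equals a function of $x^\top\theta$ almost everywhere. Then, for all small $\tau>0$, $\delta_P\asymp\tau$, and Assumption 2.2(i)–(ii) holds with $M'$ and $\omega$ independent of $\tau$.*

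## 3 The estimator and the confidence set

Put $g(t)=t\lambda(t)$. The model implies $E[Y-DX^\top\beta\mid X]=g(p)$. Among observations whose selection probabilities lie in an interval of length $h$, $g$ is affine up to $O(h^2)$. Since $E[D\mid X]=p$, such a group follows a linear instrumental variables model with regressors $(DX,1,D)$, up to that error. We take $h=o(n^{-1/4})$, which makes the error negligible at every strength of identification.

A *$K$-cube fit* is the least squares regression of $D$ on polynomials of degree $\lceil s\rceil-1$, run separately on each of $K$ congruent subcubes of $[0,1]^d$ and for each value of the discrete covariates. Let $K_-$ and $K_+$ be the smallest powers of $2^d$ that are at least $\epsilon_n^{-d/s}$ and $\eta_n^{-d/s}$, respectively. A power of $2^d$ in $[K_-,K_+]$ is *admissible*. Write $\ell=\log n$ and $[\underline w,\bar w]=[1/(2M^2),M]$.

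The following steps take as inputs an admissible $K$ and a weight $w:\mathcal X\to[\underline w,\bar w]$. Undefined ratios and inverses are set to zero.

**Step 1.** Split the sample into $I_1,I_2,I_3$, each of size $\lfloor n/\ell\rfloor$, and $I_4,I_5$, each of size $N$, dropping at most one observation. Let $\hat p$ be the $K_-$-cube fit on $I_1$, truncated to $[0,1]$.

**Step 2.** Partition $[0,1]$ into intervals $T_j$ of length $h=1/\lceil n^{1/4}\ell\rceil$ with midpoints $t_j$. Let $I_{rj}=\{i\in I_r:\hat p_i\in T_j\}$, and let $Q_{rj}$ be the centred sum of squares of $\hat p_i$ over $I_{rj}$. Retain bin $j$ if
$$|I_{rj}|\le|I_r|h\ell\quad\text{and}\quad Q_{rj}\ge|I_r|h^3/\ell\qquad(r=2,\dots,5),$$
and discard it otherwise. For a variable $Z$, let $\bar Z_{rj}$ be its mean over $I_{rj}$. Let $\gamma_{rj}(Z)$ be the slope in its least squares regression on $(1,\hat p)$ over $I_{rj}$.

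**Step 3.** Let $\tilde p$ be the $K$-cube fit on $I_4$. For $i\in I_{5j}$ put
$$\xi_i=X_i-a_j(\tilde p_i-\hat p_i),\qquad a_j=\gamma_{2j}(X)/\gamma_{2j}(D).$$
The instrument is $B_i=(R\xi)_i$. Here $(Rf)_i$ is $w_i$ times the residual from the $w$-weighted regression of $f$ on $(1,\hat p)$ over $I_{5j}$. Define $B_i$ on $I_4$ by exchanging the roles of $I_4$ and $I_5$.

**Step 4.** For $r=4,5$ let
$$S_r(Z)=\sum_j\sum_{i\in I_{rj}}B_i\{\gamma_{3j}(D)Z_i-\gamma_{3j}(Z)D_i\}^\top,\qquad H_r=S_r(DX),\qquad H=H_4+H_5.$$
The estimator $\hat\beta$ is $H^{-1}\{S_4(Y)+S_5(Y)\}$, projected onto the ball of radius $2M$.

The map $S_r$ annihilates every variable that is affine in $D$ within bins, and this removes $\lambda$. The adjustment in Step 3 matters under weak identification. Without it, the residual of $X$ would contain the term $m'(p)(p-\hat p)$, which can exceed $\delta_P$. The adjustment replaces $p-\hat p$ by $p-\tilde p$, which is mostly mean-zero noise when $K$ is large.

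For inference, let $Z=Y-DX^\top b$ and define
$$\hat u_i(b)=Z_i-\bar Z_{3j}-\gamma_{3j}(Z)(D_i-\bar D_{3j}),\qquad \hat\Omega_r(b)=\sum_j\sum_{i\in I_{rj}}B_iB_i^\top\hat u_i(b)^2.$$
With $S(b)=S_5(Y)-H_5b$, the variance estimator and the confidence set are
$$\hat V=nH^{-1}\{\hat\Omega_4(\hat\beta)+\hat\Omega_5(\hat\beta)\}H^{-\top},$$
$$\mathcal C_n=\big\{b:\ |b|\le M,\ \ S(b)^\top\{\hat\Omega_5(b)+\sqrt K\,I\}^{-1}S(b)\le\chi^2_{k,1-\alpha}\big\}.$$

It remains to choose the inputs. A *preliminary fit* on a subsample consists of Steps 1–4 applied to that subsample alone, with $w\equiv1$ and the largest $K$ admissible for its size.

- *Choice of $K$.* Run a preliminary fit on $I_4$. Let $\hat\delta^2$ be the positive part of the smallest eigenvalue of the symmetric part of its matrix $H$, divided by $|I_4|$. Take the smallest admissible $K$ with $K^{-s/d}\le c_0\hat\delta$, or $K_+$ if there is none. Here $c_0>0$ is a constant.
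- *Choice of $w$.* Run a preliminary fit on $I_1$, and compute the residuals $\hat u_i(\hat\beta)$ on its fifth fold, setting them to zero in discarded bins. Let $\hat\kappa^2$ be the average squared residual within cubes of side $1/\lceil\ell\rceil$, separately for each value of the discrete covariates. Take $w=\hat p/\hat\kappa^2$, truncated to $[\underline w,\bar w]$.

**Proposition 3.1 (Coverage without identification).** *For any $c_0>0$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P[\beta\in\mathcal C_n]\ge1-\alpha.$$

Define
$$r_n(\delta)=\min\left\{1,\ \max\left\{\frac1{\sqrt n\,\delta},\ \frac1{n\,\delta^{2+d/(2s)}}\right\}\right\}.$$
Lower bounds require a class that is not too small. We call the model *rich* if $k\ge2$, $s>1$, $\omega(t)\ge\min(1,4t)$, $\Sigma$ contains the constant function $1$, and $M,M'$ exceed a constant depending on $s$ and $\mathcal X$. The condition $s>1$ is automatic when $d\ge2$.

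**Proposition 3.2 (Minimax rate).**

*(a) If $c_0$ is small enough, depending only on $(s,\mathcal X,M,M')$, then*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P^+}P\big[\,|\hat\beta-\beta|+\operatorname{diam}\mathcal C_n>T\,r_n(\delta_P)\big]=0.$$

*(b) Let the model be rich and $\alpha<1/2$. There are $c,\delta_0>0$ such that, for every sequence $\delta_n\in(0,\delta_0]$ and every estimator $\check\beta$,*
$$\liminf_n\ \sup_{P\in\mathcal P(\delta_n)}P\big[|\check\beta-\beta|\ge c\,r_n(\delta_n)\big]\ge1/4.$$
*Moreover, every confidence set $\check{\mathcal C}$ with uniform asymptotic coverage at least $1-\alpha$ on $\mathcal P(\delta_n)$ satisfies*
$$\liminf_n\ \sup_{P\in\mathcal P(\delta_n)}P\big[\operatorname{diam}\check{\mathcal C}\ge c\,r_n(\delta_n)\big]\ge1/2-\alpha.$$

In a rich model, uniformly consistent estimation on $\mathcal P(\delta_n)$ is therefore possible exactly when $\delta_n/\eta_n\to\infty$.

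### 3.1 Semiparametric efficiency

Following KL, define
$$u=Y-DX^\top\beta-g(p)-g'(p)(D-p),\qquad \kappa^2(X)=E[u^2\mid X]=p\sigma^2+p^3(1-p)\lambda'(p)^2,$$
$$w_0=\frac p{\kappa^2},\qquad \tilde v=X-\frac{E[w_0X\mid p]}{E[w_0\mid p]},\qquad V^*=\big(E[pw_0\tilde v\tilde v^\top]\big)^{-1}.$$
Their Proposition 3.3, which specializes Newey and Powell (1993), shows that $V^*$ is the semiparametric efficiency bound and that $V^*w_0\tilde vu$ is the efficient influence function. Our proofs use only these definitions. Note that $E[u\mid X]=0$ and $w_0\in[\underline w,\bar w]$. The weighted analogue of (2.1) gives
$$\underline wA\preceq V^{*-1}\preceq\bar wA.\tag{3.1}$$

We say that an estimator $\check\beta$ *attains the bound on* $\mathcal P(\delta_n)$ if, for every coordinate $l$ and every $z>0$,
$$\liminf_n\ \inf_{P\in\mathcal P(\delta_n)}P\big[\sqrt n\,|\check\beta_l-\beta_l|\le z\,(V^*_{ll})^{1/2}\big]\ge2\Phi(z)-1.$$
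This requires neither regularity nor asymptotic linearity of $\check\beta$.

**Proposition 3.3 (Efficiency threshold).**

*(a) Let $c_0>0$ be arbitrary and $\delta_n/\epsilon_n\to\infty$. Uniformly over $P\in\mathcal P(\delta_n)$ and $\mu\ne0$,*
$$\frac{\sqrt n\,\mu^\top(\hat\beta-\beta)}{(\mu^\top\hat V\mu)^{1/2}}\to_dN(0,1),\qquad \hat V\preceq\{1+o_P(1)\}V^*.$$
*Hence $\hat\beta$ attains the bound on $\mathcal P(\delta_n)$.*

*(b) If the model is rich and $\delta_n/\epsilon_n\not\to\infty$, no estimator attains the bound on $\mathcal P(\delta_n)$.*

Part (b) includes the boundary $\delta_n\asymp\epsilon_n$, where the rate implied by $V^*$ is attainable but the constant is not. For a fixed law we obtain the following.

**Proposition 3.4 (Fixed distribution).** *Let $c_0>0$ be arbitrary. If $P\in\mathcal P$, $A$ is positive definite, and $p(X)$ has a Lebesgue density, then $\hat V\to_PV^*$ and*
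$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^nV^*w_{0i}\tilde v_iu_i+o_P(1)\to_dN(0,V^*).$$

KL reach this conclusion in their Proposition 3.4. Their first-stage conditions concern a general sieve, whereas ours concern a Hölder class. We do not need the following of their conditions:

- upper and lower bounds on the density of $p(X)$;
- smoothness of $E[X\mid p]$, and its stability under perturbations of $p$;
- membership of $\hat p$ in their admissible class;
- a uniform $o_P(n^{-1/4})$ rate for the estimated weight.

The first of these matters for a scalar covariate. Identification then requires a nonmonotone $p$. If $p$ is continuously differentiable, it has a critical point, and the density of $p(X)$ cannot be bounded. Proposition 3.4 covers such designs, for example $p(x)=1/4+(x-1/2)^2$.

### 3.2 Implications for practice

**Remark 3.1 (Pretesting).** KL suggest checking identification by testing linearity of the selection index. The threshold $\eta_n$ is the classical rate at which a function of smoothness $s$ can be detected (Ingster and Suslina, 2003), and $\epsilon_n$ is the rate at which it can be estimated (Stone, 1982). For $s=d=2$ they are $n^{-2/5}$ and $n^{-1/3}$. When $\eta_n\ll\delta_n\ll\epsilon_n$, the nonlinearity is visible in the data, since $\hat\delta\asymp\delta_P$ by (B.12). Yet by (3.1), the standard errors implied by $V^*$ are $o(r_n(\delta_n))$, so no confidence set of that size is uniformly valid. Detecting nonlinearity thus does not by itself justify such standard errors. The set $\mathcal C_n$ needs no pretest.

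**Remark 3.2 (Tuning).** The procedures use $s$ and $M$, but not $\delta_P$, $m$, $\omega$ or $\Sigma$. The value of $c_0$ matters only in Proposition 3.2(a).

## 4 Concluding remarks

Nonlinearity permits consistent estimation without an excluded variable once it is large enough to be detected. It permits efficient estimation once it is large enough to be estimated. Valid confidence sets exist whether or not either condition holds.

The results are asymptotic. The sample splitting was designed for the proofs, and we have not studied its finite-sample performance. We also leave open adaptation to unknown $s$, and weak identification when $s\le d/2$.

## Appendix A. Proof of Proposition 2.1

Let $q=G(p)$ and $Z(x)=(\psi(x),x_2,\dots,x_k)^\top$. For small $\tau$ we have $\partial q/\partial x_1\ge1/2$, so $q(X)$ has a bounded density. Since $G$ is Lipschitz, Assumption 2.2(i) follows.

We claim that $\min_fE\{a^\top Z-f(q)\}^2\ge c>0$ for all unit vectors $a$ and all small $\tau$. By Assumption 2.1(i) we may take $X$ uniform. The minimizing $f$ is a conditional mean, hence bounded. The change of variables $y=x+\tau\psi(x)e_1$ has Jacobian $1+O(\tau)$, and its image contains $\{y\in\mathcal X:C\tau\le y_1\le1-C\tau\}$. On that set, $q(x)=y^\top\theta$ and $Z(x)=Z(y)+O(\tau)$. The minimum is therefore at least $a^\top E[\operatorname{Var}(Z\mid X^\top\theta)]a-O(\tau)$. This matrix is positive definite by hypothesis, which proves the claim.

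Take $m=Ge_1$. Then $\mu^\top\{X-m(p)\}=(\mu_{-1}-\mu_1\theta_{-1})^\top X_{-1}-\mu_1\tau\psi(X)$. By (2.1) and the claim,
$$\mu^\top A\mu\asymp|\mu_{-1}-\mu_1\theta_{-1}|^2+\tau^2\mu_1^2.$$
Hence $\delta_P\asymp\tau$. Also $|\mu^\top\{X-m(p)\}|^2\le C\mu^\top A\mu$ for all $\mu$, so $|A^{-1/2}\{X-m(p)\}|\le C$. ∎

## Appendix B. Proofs of the upper bounds

We prove uniform statements along an arbitrary sequence of laws in the relevant class. The constants $c,C$ depend only on $(s,\mathcal X,M,M')$. The symbols $\tilde O$ and $\tilde O_P$ suppress powers of $\ell$, and "w.h.p." means with probability tending to one.

Unless stated otherwise, $i$ ranges over the retained observations of $I_5$, $j$ is the bin of $i$, and $\|f\|^2=N^{-1}\sum_i|f_i|^2$. For nonrandom $K$, every result also holds for $I_4$ by symmetry. Put $e_n=\epsilon_n\ell^2$. Since $s>d/2$, there is $\iota>0$ with
$$e_n=O(n^{-1/4-\iota}),\qquad n^{-1/2}\ll\eta_n\le n^{-1/3},\qquad \epsilon_n/\eta_n\le n^{1/12},\qquad K_+=O(n^{2/3}).\tag{B.1}$$

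### B.1 The moment function and coverage

This subsection uses only Assumption 2.1.

**Lemma B.1.** *W.h.p. $\sup|\hat p-p|\le e_n$ and, simultaneously for all admissible $K$,*
$$\tilde p_i-p_i=\Delta_i+\zeta_i,\qquad \zeta_i=\sum_{l\in I_4}W_{il}(D_l-p_l).$$
*Here $\Delta$ and $W$ depend only on the covariates, and*
$$|\Delta_i|\le CK^{-s/d},\qquad \sum_lW_{il}^2\le CK/n,\qquad \|W\|_{\rm op}\le C,\qquad \max_i|\zeta_i|\le\ell\sqrt{K/n}.$$

*Proof.* In each cell, use monomials rescaled to the unit cube. Their population Gram matrix has eigenvalues of order $1/K$. Apply Bernstein's inequality to its entries, with a union bound over cells and over $K$. W.h.p., in both $I_4$ and $I_5$, every unnormalized sample Gram matrix has eigenvalues of order $n/K$, and every cell has $O(n/K)$ observations.

The regression weights $W_{il}$ are then $O(K/n)$, and they vanish unless $i$ and $l$ share a cell. Their absolute row and column sums are bounded, which bounds $\|W\|_{\rm op}$. The fit reproduces the Taylor polynomial of $p$ in each cell, which bounds $\Delta$. Hoeffding's inequality for the fitted coefficients bounds $\zeta$. The same argument on $I_1$ gives the bound for $\hat p$. ∎

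We work on the event $\sup|\hat p-p|\le e_n$, which depends only on $I_1$. On it, $|p_i-t_j|\le2h$ for large $n$. In retained bins $Q_{rj}^{-1}=\tilde O(n^{-1/4})$, and the Cauchy–Schwarz inequality gives
$$|\gamma_{rj}(Z)|^2\le Q_{rj}^{-1}\sum_{i\in I_{rj}}|Z_i|^2\le(\ell/h)^2\max_{i\in I_{rj}}|Z_i|^2.\tag{B.2}$$
We have $\gamma_{rj}(D)=1+\gamma_{rj}(p-\hat p)+\gamma_{rj}(D-p)$. Hoeffding's inequality and (B.2) therefore give
$$\max_j|\gamma_{rj}(D-p)|=\tilde O_P(n^{-1/8}),\qquad \max_j|\gamma_{rj}(D)-1|=o_P(1).\tag{B.3}$$
The operator $R$ is symmetric, and its range is orthogonal to $(1,\hat p)$ in every bin. By the weighted version of (B.2),
$$\|Rf\|\le\bar w\|f\|,\qquad \max_i|(Rf)_i|\le C\ell\max_i|f_i|.\tag{B.4}$$

Let $\mathcal F$ be generated by all covariates and the complete data in $I_1,I_2,I_4$. The data-driven $K$ and $w$, and the instruments on $I_5$, are $\mathcal F$-measurable.

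**Lemma B.2.** *Let $Z$ be a scalar function of $(Y,D,X)$ with $E[Z\mid X]=f(p)$, $\|f\|_{1,1}\le C$ and $E[Z^4\mid X]\le C$. Put $u^Z=Z-f(p)-f'(p)(D-p)$.*

*(a) $\max_j|\gamma_{3j}(Z)-f'(t_j)|=o_P(1)$ and $\max_i|Z_i-\bar Z_{3j}-\gamma_{3j}(Z)(D_i-\bar D_{3j})-u_i^Z|=o_P(1)$.*

*(b) For any $\mathcal F$-measurable matrix $T$, $\ TS_5(Z)=\sum_iTB_iu_i^Z+o_P(\sqrt N\|TB\|)$.*

*Proof.* In bin $j$ write
$$Z_i=f(t_j)+f'(t_j)(D_i-t_j)+u_i^\dagger+r_i,\qquad u_i^\dagger=Z_i-f(p_i)-f'(t_j)(D_i-p_i).$$
Then $|r_i|\le Ch^2$ and $|u_i^\dagger-u_i^Z|\le Ch$. Given $\mathcal F$, the $r_i$ are fixed, and the $u_i^\dagger$, $i\in I_3\cup I_5$, are independent and centred.

(a) The conditional fourth moments of $\gamma_{3j}(u^\dagger)$ and $\bar u^\dagger_{3j}$ are at most $CQ_{3j}^{-2}$. Their sum over $j$ is $\tilde O(n^{-1/4})$, so both quantities are $o_P(1)$ uniformly in $j$. The claims follow from the decomposition, (B.2) and (B.3).

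(b) It suffices to treat one row of $T$, scaled so that $\phi_i=TB_i$ has $\sum_i\phi_i^2=1$. Let $G_j=\sum_{I_{5j}}\phi_iD_i=\sum_{I_{5j}}\phi_i(D_i-\hat p_i)$. The part of $Z$ that is affine in $D$ cancels, so
$$TS_5(Z)=\sum_i\phi_i\gamma_{3j}(D)u_i^\dagger+\sum_i\phi_i\gamma_{3j}(D)r_i-\sum_j\gamma_{3j}(u^\dagger)G_j-\sum_j\gamma_{3j}(r)G_j.$$
We take the four terms in turn.

1. Given $\mathcal F$ and $I_3$, the first differs from $\sum_i\phi_iu_i^Z$ by a centred variable with variance $o_P(1)$, by (B.3).
2. The second is $O_P(\sqrt nh^2)=o_P(1)$.
3. Given $\mathcal F$, the $\gamma_{3j}(u^\dagger)$ are centred, mutually independent, and independent of the $G_j$. Also $E[G_j^2\mid\mathcal F]\le(1+|I_{5j}|e_n^2)\sum_{I_{5j}}\phi_i^2$. The third term thus has conditional second moment $\tilde O(n^{-1/4}+n^{1/2}e_n^2)=o(1)$.
4. The $\gamma_{3j}(r)$ are $\mathcal F$-measurable and $O(\ell h)$. Writing $D_i-\hat p_i=(D_i-p_i)+(p_i-\hat p_i)$ shows that the fourth is $O_P\{\ell h(1+\sqrt ne_n)\}=o_P(1)$. ∎

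*Proof of Proposition 3.1.* By (B.2) and (B.3), $\max_j|a_j|=\tilde O_P(n^{1/4})$. Lemma B.1 and $K\ge K_-$ give $\max_i|\tilde p_i-\hat p_i|=\tilde O_P(\sqrt{K/n})$. By (B.4) and (B.1),
$$\max_i|B_i|^2/\sqrt K=\tilde O_P\big(K^{-1/2}+\sqrt{K/n}\big)=o_P(1).$$
Let $\Omega=\sum_iB_iB_i^\top\kappa_i^2+\sqrt KI$ and $\phi_i=\Omega^{-1/2}B_i$. Then $\sum_i|\phi_i|^2\le C$, because $\kappa^2\ge M^{-2}$. Hence $\sum_i|\phi_i|^4=o_P(1)$.

Apply Lemma B.2 to $Z=Y-DX^\top\beta$, for which $u^Z=u$. Part (b) gives $\Omega^{-1/2}S(\beta)=\sum_i\phi_iu_i+o_P(1)$. By Lyapunov's theorem, the bounded Lipschitz distance between the law of this sum given $\mathcal F$ and $N(0,\sum_i\phi_i\phi_i^\top\kappa_i^2)$ is $o_P(1)$. This covariance matrix is at most $I$. Part (a) and Chebyshev's inequality give
$$\Omega^{-1/2}\{\hat\Omega_5(\beta)+\sqrt KI\}\Omega^{-1/2}=I+\sum_i\phi_i\phi_i^\top\{\hat u_i(\beta)^2-\kappa_i^2\}=I+o_P(1).$$
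The statistic at $b=\beta$ is therefore asymptotically dominated by a $\chi^2_k$ variable. ∎

### B.2 The instruments

From now on $P\in\mathcal P^+$ and $\delta=\delta_P$. The weight $w$ is any function with values in $[\underline w,\bar w]$ that is determined by $I_1$.

**Lemma B.3.** *For each integer $L\ge3$ there is a set $\mathcal J_L$ of bins, determined by $I_1$, such that the following hold w.h.p. The bins outside $\mathcal J_L$ have total probability, given $I_1$, at most $1/L+\omega(4/L)$. For $j\in\mathcal J_L$ and $r=2,\dots,5$, we have $|I_{rj}|\le2Lh|I_r|$ and $Q_{rj}\ge|I_r|h^3/(4L^4)$. In particular, the fraction of discarded observations is $o_P(1)$.*

*Proof.* Divide each $T_j$ into $L$ equal pieces. Call a piece heavy if $\hat p(X)$ falls in it with conditional probability at least $h/L^2$. Let $\mathcal J_L$ consist of the bins that have at least three heavy pieces and probability at most $Lh$.

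Such a bin has two heavy pieces at distance at least $h/L$. By Chernoff's inequality and a union bound, w.h.p. each heavy piece contains at least $|I_r|h/(2L^2)$ observations, and each bin of $\mathcal J_L$ at most $2Lh|I_r|$. This gives both sample bounds.

The pieces that are not heavy have total probability at most $1/L$. The rest of the complement of $\mathcal J_L$ is covered by at most $3/h$ intervals of total length at most $3/L$. If $\hat p$ lies in their union, then $p$ lies in its $e_n$-neighbourhood, whose length is at most $3/L+6e_n/h\le4/L$. Now apply Assumption 2.2(i). For the last claim, note that the bins of $\mathcal J_L$ are retained w.h.p., and let $L\to\infty$. ∎

Define
$$v=X-m(p),\qquad \bar v=A^{-1/2}v,\qquad \hat v_i=(R\bar v)_i/w_i,$$
$$\Gamma_5=\frac1N\sum_ip_iw_i\hat v_i\hat v_i^\top,\qquad \Gamma^*=A^{-1/2}V^{*-1}A^{-1/2}.$$
By (3.1), $\underline wI\preceq\Gamma^*\preceq\bar wI$. Call $w$ *consistent* if $E[\,|w(X)-w_0(X)|\mid I_1]=o_P(1)$.

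**Lemma B.4.**

*(a) W.h.p. $cI\preceq\Gamma_5\preceq CI$.*

*(b) If $w$ is consistent, then $\Gamma_5\succeq\Gamma^*-o_P(1)I$ and $N^{-1}\sum_iw_i^2\kappa_i^2\hat v_i\hat v_i^\top=\Gamma_5+o_P(1)$.*

*(c) If in addition $P$ is fixed, then $\|w\hat v-w_0A^{-1/2}\tilde v\|=o_P(1)$.*

*Proof.* W.h.p. $\|\hat v\|\le C\|\bar v\|\le C$, which gives the upper bound in (a). Let $z=pw_0A^{-1/2}\tilde v$. Since $A^{-1/2}\tilde v=\bar v-E[w_0\bar v\mid p]/E[w_0\mid p]$,
$$E[z\mid p]=0,\qquad E|z|^4\le C,\qquad E[z\bar v^\top]=\Gamma^*.$$

Let $\Pi$ be the unweighted projection on $(1,\hat p)$ within bins. We first show that $\|\Pi z\|=o_P(1)$. Let $z^\circ=z$ if $p$ is farther than $e_n$ from every bin endpoint, and $z^\circ=0$ otherwise. Then $E|z-z^\circ|^2\le C\omega(4e_n/h)^{1/2}\to0$. If $z_i^\circ\ne0$, then $p_i$ and $\hat p_i$ lie in the same bin. The sums
$$U_{j\nu}=\sum_{i\in I_5}z_i^\circ\,1\{p_i\in T_j\}\{(p_i-t_j)/h\}^\nu,\qquad\nu=0,1,$$
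have independent centred terms, so $\sum_jE|U_{j\nu}|^2\le CN$. Using $Q_{5j}\le|I_{5j}|h^2$,
$$N\|\Pi z^\circ\|^2\le C\sum_jQ_{5j}^{-1}\Big\{h^2(|U_{j0}|^2+|U_{j1}|^2)+|I_{5j}|e_n^2\sum_{I_{5j}}|z_i|^2\Big\}=o_P(N).$$
Thus $\|\Pi z\|=o_P(1)$.

The array $\bar v-\hat v$ lies in the range of $\Pi$ and has norm $O_P(1)$. Discarded observations are negligible, by Lemma B.3 and the fourth moment bounds. Hence
$$N^{-1}\sum_iz_i\hat v_i^\top=\Gamma^*+o_P(1).\tag{B.5}$$
By the Cauchy–Schwarz inequality, uniformly over unit vectors $\mu$,
$$\{\mu^\top\Gamma^*\mu+o_P(1)\}^2\le\mu^\top\Gamma_5\mu\cdot\frac1N\sum_i\frac{(\mu^\top z_i)^2}{p_iw_i}.$$
The last factor is at most $C$ w.h.p., and it equals $\mu^\top\Gamma^*\mu+o_P(1)$ if $w$ is consistent. This proves (a) and the first part of (b).

Since $w^2\kappa^2-pw=w\kappa^2(w-w_0)$, the second part of (b) follows once we show that $N^{-1}\sum_i|w_i-w_{0i}||\hat v_i|^2=o_P(1)$. In a bin of $\mathcal J_L$, the fitted values satisfy $|\bar v_i-\hat v_i|^2\le C_L|I_{5j}|^{-1}\sum_{l\in I_{5j}}|\bar v_l|^2$. So $N^{-1}\sum|\hat v_i|^4=O_P(1)$ over these bins, and they contribute $o_P(1)$. The other bins contribute at most $CN^{-1}\sum_i|\bar v_i|^21\{j\notin\mathcal J_L\}$, whose mean given $I_1$ is at most $C\{1/L+\omega(4/L)\}^{1/2}$. Let $L\to\infty$.

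For (c), note that $\bar v-A^{-1/2}\tilde v$ is a fixed bounded function of $p$. Approximate it within $\varepsilon$ in $L^2(P)$ by a continuous function $f$ on $[0,1]$. In each bin, the least squares property gives $\sum w_i|\hat v_i|^2\le\sum w_i|\bar v_i-f(t_j)|^2$. Multiply by $t_j=p_i+O(h)$ and sum over bins. This yields $\operatorname{tr}\Gamma_5\le\operatorname{tr}\Gamma^*+C\varepsilon+o_P(1)$ for every $\varepsilon\in(0,1)$. By (B.5),
$$\frac1N\sum_ip_iw_i\Big|\hat v_i-\frac{z_i}{p_iw_i}\Big|^2=\operatorname{tr}\Gamma_5-\operatorname{tr}\Gamma^*+o_P(1)=o_P(1).\qquad∎$$

Now suppose that $\delta/\eta_n\to\infty$ and that $K$ is nonrandom and admissible. Put
$$\varrho=K^{-s/d}/\delta,\qquad \Lambda=1+\sqrt{K/n}\big/\min(\delta,\epsilon_n),\qquad \bar B=A^{-1/2}B.$$
Since $\sqrt{K_+}\asymp n\eta_n^2$, (B.1) gives
$$\Lambda=O(n^{1/6}),\qquad \Lambda/(\sqrt n\,\delta)\to0.\tag{B.6}$$

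**Lemma B.5.** *If also $\varrho\le1$, then:*

*(a) $\|\bar B-w\hat v\|\le C\varrho+o_P(1)+\sqrt{K/n}\,\{O_P(1/\delta)+\tilde O_P(n^{1/4})\}$. In particular, $\|\bar B\|=O_P(\Lambda)$.*

*(b) $|N^{-1}A^{-1/2}H_5A^{-1/2}-\Gamma_5|\le C\varrho+o_P(1)$.*

*Proof.* Let $f$ be $\bar v$ or $p\bar v$, and let $r\in\{2,3\}$. We have $|I_{5j}|/Q_{rj}=\tilde O(n^{1/2})$ and
$$\max_j\sum_{I_{rj}}|f_i|^2\le\max_j|I_{rj}|^{1/2}\Big(\sum_{I_r}|f_i|^4\Big)^{1/2}=\tilde O_P(n^{7/8}).$$
Regarding $\gamma_{rj}(f)$ as a function of $i$, we obtain from (B.2)
$$\|\gamma_{rj}(f)\|=\tilde O_P(n^{1/4}),\qquad \max_j|\gamma_{rj}(f)|=\tilde O_P(n^{5/16}).\tag{B.7}$$

(a) In bin $j$, $X_i=m(t_j)+m'(t_j)(p_i-t_j)+v_i+r_i$ with $|r_i|\le Ch^2$. Hence
$$a_j-m'(t_j)=\{\gamma_{2j}(v)+\gamma_{2j}(r)-m'(t_j)\gamma_{2j}(D-p)\}/\gamma_{2j}(D).$$
By (B.2) and (B.3), uniformly in $j$,
$$|A^{-1/2}\{a_j-m'(t_j)\}|\le2|\gamma_{2j}(\bar v)|+\tilde O_P(n^{-1/8})/\delta.$$
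With $\bar a_j=A^{-1/2}a_j$, it follows that w.h.p.
$$\|\bar a\|\le C/\delta+\tilde O_P(n^{1/4}),\qquad \max_j|\bar a_j|\le C/\delta+\tilde O_P(n^{5/16}).\tag{B.8}$$

Since $R$ annihilates functions that are affine in $\hat p$ within bins, $\bar B=\bar B^0-R(\bar a\zeta)$, where
$$\bar B^0=R\big[\bar v+A^{-1/2}r+A^{-1/2}\{m'(t_j)-a_j\}(p-\hat p)-\bar a\Delta\big].$$
The second term in brackets has norm $O(h^2/\delta)=o(1)$. The third has norm $\tilde O_P(e_nn^{1/4}+e_nn^{-1/8}/\eta_n)$, which is $o_P(1)$ by (B.1). The fourth has norm at most $C\varrho+o_P(1)$, by (B.8) and $K\ge K_-$. Thus
$$\|\bar B^0-w\hat v\|\le C\varrho+o_P(1).\tag{B.9}$$
Given the covariates and $I_1,I_2,I_3$, the mean of $\|\bar a\zeta\|^2$ is at most $C(K/n)\|\bar a\|^2$. This proves the displayed bound in (a). The bound on $\|\bar B\|$ follows because $\tilde O(n^{1/4})=o(1/\epsilon_n)$.

(b) Write $H_5=S_5(DX-pv)+S_5(pv)$. The variable $DX-pv$ is bounded and has conditional mean $p\,m(p)$, so Lemma B.2 applies to its coordinates. With Chebyshev's inequality and (B.6),
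$$N^{-1}A^{-1/2}S_5(DX-pv)A^{-1/2}=O_P\{\Lambda/(\sqrt n\delta)\}=o_P(1).$$

Next put $f_i=\gamma_{3j}(D)p_i\bar v_i-\gamma_{3j}(p\bar v)(p_i-\hat p_i)$. By (B.3) and (B.7), $\|f-p\bar v\|=o_P(1)$. Using $\sum_{I_{5j}}B_i\hat p_i=0$ and the symmetry of $R$,
$$A^{-1/2}S_5(pv)A^{-1/2}=\sum_i\bar B_i^0f_i^\top-\sum_i\zeta_i\bar a_j(Rf)_i^\top-\sum_i\bar B_i\gamma_{3j}(p\bar v)^\top(D_i-p_i).$$
Divide by $N$ and consider the three terms.

1. By (B.9), the first is within $C\varrho+o_P(1)$ of $N^{-1}\sum_ip_iw_i\hat v_i\bar v_i^\top$. This equals $\Gamma_5+O_P(h)$, because $p_i=t_j+O(h)$ and $\sum_{I_{5j}}w_i\hat v_i(\bar v_i-\hat v_i)^\top=0$.
2. The second is centred given the covariates and $I_1,I_2,I_3$. Since $\|W\|_{\rm op}\le C$, its conditional second moment is at most $CN^{-1}\max_j|\bar a_j|^2\|f\|^2$. This is $o_P(1)$ by (B.8).
3. The third is centred given $\mathcal F$. By (a), (B.6) and (B.7), it is $\tilde O_P(n^{-1/2}\Lambda n^{5/16})=\tilde O_P(n^{-1/48})$. ∎

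### B.3 Proof of Proposition 3.2(a)

Pass to a subsequence along which $\delta/\eta_n$ is bounded or diverges. In the first case $r_n(\delta)$ is bounded away from zero, and the claim holds because $\hat\beta$ and $\mathcal C_n$ lie in a fixed ball. So let $\delta/\eta_n\to\infty$.

*Nonrandom $K$.* By Lemmas B.4(a) and B.5(b), there is $c_1\in(0,1]$ with the following property. If $\varrho\le c_1$, then w.h.p. the symmetric part of $N^{-1}A^{-1/2}H_rA^{-1/2}$ has eigenvalues in $[c,C]$ for $r=4,5$. Lemma B.2(b) gives $A^{-1/2}S_r(Y-DX^\top\beta)=O_P(\sqrt n\Lambda)$. Therefore
$$|A^{1/2}(\hat\beta-\beta)|=O_P(\Lambda/\sqrt n).\tag{B.10}$$
The projection in Step 4 is inactive w.h.p., by (B.6).

Write $\gamma_{3j}(DX)=\gamma_{3j}(DX-pv)+A^{1/2}\gamma_{3j}(p\bar v)$. Lemma B.2(a) and (B.7) give, uniformly in $b$,
$$\max_i|\hat u_i(b)-u_i|\le o_P(1)+O_P(1)|b-\beta|+\tilde O_P(n^{5/16})|A^{1/2}(b-\beta)|.\tag{B.11}$$
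Let $b\in\mathcal C_n$ and $x=A^{1/2}(b-\beta)$. By the definition of $\mathcal C_n$,
$$|A^{-1/2}S(b)|^2\le\chi^2_{k,1-\alpha}\Big\{\sum_i|\bar B_i|^2\hat u_i(b)^2+\sqrt K/\delta^2\Big\}.$$
Here $\sum_i|\bar B_i|^2u_i^2=O_P(n\Lambda^2)$ and $\sqrt K/\delta^2\le n\Lambda^2$. Since $S(b)=S(\beta)-H_5(b-\beta)$ and $|b-\beta|\le2M$, we obtain, uniformly over $b\in\mathcal C_n$,
$$cn|x|\le O_P(\sqrt n\Lambda)+\tilde O_P(\sqrt n\Lambda n^{5/16})|x|.$$
By (B.6), the last term is $o_P(n)|x|$. Hence $|\hat\beta-\beta|+\operatorname{diam}\mathcal C_n=O_P\{\Lambda/(\sqrt n\delta)\}$.

*Data-driven $K$.* The preliminary fit on $I_4$ has sample size of order $n$ and $\varrho\to0$. The eigenvalue bounds above therefore give constants with
$$c_2\delta\le\hat\delta\le C_2\delta\quad\text{w.h.p.}\tag{B.12}$$
Let $c_0\le c_1/C_2$. W.h.p. the selected $K$ lies in a nonrandom set of bounded cardinality whose elements satisfy $\varrho\le c_1$ and $K\asymp\min(\delta,\epsilon_n)^{-d/s}$. For each of them $\Lambda/(\sqrt n\delta)\asymp r_n(\delta)$. A union bound over this set completes the proof. ∎

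### B.4 Proofs of Propositions 3.3(a) and 3.4

Let $\delta/\epsilon_n\to\infty$.

*Consistency of the weight.* The preliminary fit on $I_1$ has sample size $n'=\lfloor n/\ell\rfloor$, and $\delta/\eta_{n'}\to\infty$. By (B.10) and (B.6), its estimator is consistent and satisfies $|A^{1/2}(\hat\beta-\beta)|=O_P(n'^{-1/3})$. Since $1/3>5/16$, (B.11) shows that its retained residuals are uniformly consistent. By Lemma B.3, the average of $|\hat u_i^2-u_i^2|$ over its whole fifth fold is $o_P(1)$.

The cells defining $\hat\kappa^2$ number $O(\ell^d)$, and w.h.p. their counts are comparable to their expectations. Hence $\hat\kappa^2$ is within $o_P(1)$ in $L^1$ of the cell averages of $u_i^2$. By Chebyshev's inequality, these are within $o_P(1)$ of the population cell means of $\kappa^2$. By Assumption 2.2(iii) and the Arzelà–Ascoli theorem, $\kappa^2$ ranges over a relatively compact subset of $L^1$. Its cell means thus converge to it in $L^1$, uniformly over the class. Since $\kappa^2\ge M^{-2}$, the weight $w$ is consistent.

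*Expansion.* By (B.12), $K=K_-$ w.h.p. for any $c_0>0$. For this $K$, Lemma B.5 gives $\|\bar B-w\hat v\|=o_P(1)$ on both $I_4$ and $I_5$, and
$$n^{-1}A^{-1/2}HA^{-1/2}=\Gamma+o_P(1),\qquad \Gamma=(\Gamma_4+\Gamma_5)/2.$$
By Lemma B.2(b) and a conditional Chebyshev inequality on each half,
$$\sqrt nA^{1/2}(\hat\beta-\beta)=\Gamma^{-1}\frac1{\sqrt n}\sum_{i\in I_4\cup I_5}w_i\hat v_iu_i+o_P(1),\tag{B.13}$$
where $\hat v_i=0$ in discarded bins.

Condition on $I_1$ and all covariates. Then $\Gamma$ and the $w_i\hat v_i$ are fixed, and the $u_i$ are independent and centred. By Lemma B.4(b), the normalized sum in (B.13) has covariance $\Gamma+o_P(1)$. By (B.4), $\max_i|\hat v_i|=\tilde O_P(n^{1/4})$, so $n^{-2}\sum|\hat v_i|^4=o_P(1)$ and Lyapunov's theorem applies.

*Variance estimation.* In $n^{-1}\sum\bar B_i\bar B_i^\top\hat u_i(\hat\beta)^2$ we make three replacements, each at cost $o_P(1)$. We replace $\hat u_i(\hat\beta)$ by $u_i$, using (B.10) and (B.11). We replace $\bar B_i$ by $w_i\hat v_i$, using Markov's inequality. We replace $u_i^2$ by $\kappa_i^2$, using Chebyshev's inequality. Lemma B.4 then gives
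$$A^{1/2}\hat VA^{1/2}=\Gamma^{-1}+o_P(1)\preceq\{1+o_P(1)\}\Gamma^{*-1}.$$
Together with (B.13), applied to the unit vector proportional to $A^{-1/2}\mu$, this proves Proposition 3.3(a).

*Fixed law.* A law as in Proposition 3.4 satisfies Assumption 2.2 with $m=0$. By Lemma B.4(c), $\Gamma\to_P\Gamma^*$, and $w\hat v$ may be replaced by $w_0A^{-1/2}\tilde v$ on the retained observations in (B.13). The discarded observations and $I_1\cup I_2\cup I_3$ form a vanishing fraction of the sample, so adding their terms changes the normalized sum by $o_P(1)$. Since $A^{-1/2}\Gamma^{*-1}A^{-1/2}=V^*$, Proposition 3.4 follows. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A family of nearly linear selection equations

Let $X$ be uniform on $\mathcal X$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi(z)\,dz=\int z\varphi(z)\,dz=0$. For small $\tau>0$, divide $[0,1]^d$ into $K=\lceil\tau^{-1/s}\rceil^d$ congruent cubes. Let $\varphi_l$ be the function $\prod_{r\le d}\varphi(z_r)$, rescaled in its argument to cube $l$. If $d=1$, multiply $\varphi_l$ by $x_2-EX_2$.

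For signs $\nu\in\{-1,1\}^K$ and $t\in[0,1]$, define $P_{t,\nu}$ by
$$\psi=\sum_l\nu_l\varphi_l,\qquad q=x_1+\tau\psi(x),\qquad p=\tfrac14+\tfrac q2,\qquad Y\mid X,D=1\ \sim\ N(-t\tau\psi(X),1).$$
Since $-t\tau\psi=tx_1-tq$, (1.1) holds with $\beta=te_1$ and $\lambda(p)=-t(2p-\frac12)$.

Let $\|f\|_*^2=E[(\frac14+\frac{X_1}2)f(X)^2]$. The value of $\|\psi\|_*$ does not depend on $\nu$ and is bounded away from zero.

**Lemma C.1.** *In a rich model, for small $\tau$, $P_{t,\nu}\in\mathcal P(c_3\tau)$ for a constant $c_3\in(0,1)$. As $\tau,t\to0$, $V_{11}^*\le\{1+o(1)\}/(\tau^2\|\psi\|_*^2)$ uniformly in $\nu$.*

*Proof.* The Hölder norm of $\tau\psi$ is $O(\tau K^{s/d})=O(1)$. Let $\vartheta=\tau\sup|\partial\psi/\partial x_1|$. Then $\vartheta=O(\tau^{1-1/s})\to0$. The map $x\mapsto y=(q(x),x_{-1})$ is a bijection of $\mathcal X$ with Jacobian in $[1-\vartheta,1+\vartheta]$, and $|\psi(x)-\psi(y)|\le\vartheta$. Thus $p\in[\frac14,\frac34]$, and $p(X)$ has density at most $4$. This verifies Assumption 2.1 and Assumption 2.2(i) and (iii).

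Write $\mu^\top X=\mu_1q+\mu_{-1}^\top X_{-1}-\mu_1\tau\psi(X)$. By (2.1) and the change of variables,
$$\{(1+\vartheta)\mu^\top A\mu\}^{1/2}\ge\min_f\|\mu_{-1}^\top y_{-1}-\mu_1\tau\psi(y)-f(y_1)\|_*-|\mu_1|\tau\vartheta.$$
In this inner product, $\psi$ is orthogonal to functions of $y_1$, as one sees by integrating over $y_2$. It is orthogonal to functions of $y_{-1}$ because of the two vanishing moments of $\varphi$. The squared minimum is therefore at least $\mu_1^2\tau^2\|\psi\|_*^2+c|\mu_{-1}|^2$. Hence
$$A\succeq(1-C\vartheta)\operatorname{diag}\big(\tau^2\|\psi\|_*^2,\ cI_{k-1}\big),$$
and $\delta_P\ge c_3\tau$.

With $m(p)=(2p-\frac12)e_1$ we have $X-m(p)=(-\tau\psi(X),X_{-1})$. So $|A^{-1/2}\{X-m(p)\}|\le C$, which is Assumption 2.2(ii). Finally, $w_0\ge1/(1+4t^2)$, so $V^*\preceq(1+4t^2)A^{-1}$. ∎

Let $\mathbb Q_t$ be the mixture of the laws $P_{t,\nu}^{\otimes n}$ under independent uniform signs. The law of $(X_i,D_i)_{i\le n}$ under $\mathbb Q_t$ does not depend on $t$. Given these data, the signs remain independent, because the cubes are disjoint. Let $\rho_l$ be the conditional mean of $\nu_l$. Let $n_l$ be the number of observations in cube $l$, and put
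$$N_l=\sum_{i\le n}D_i\varphi_l(X_i)^2\le n_l,\qquad J_l=t^2\tau^2N_l.$$

**Lemma C.2.** *We have $E[\rho_l^2\mid X_1,\dots,X_n]\le C\tau^2n_l$ and*
$$\mathrm{KL}(\mathbb Q_t\|\mathbb Q_0)\le\sum_lE\min\big\{J_l/2,\ \rho_l^2J_l/2+CJ_l^2\big\}.$$

*Proof.* We have $\rho_l=\tanh(\mathcal L_l/2)$, where $\mathcal L_l$ is the log likelihood ratio of $\nu_l=1$ against $\nu_l=-1$ based on the $D_i$. Given the covariates and $\nu_l$, it is a sum of $n_l$ independent terms, each of size $O(\tau)$ and with mean $O(\tau^2)$. Hence
$$E[\mathcal L_l^2\mid X_1,\dots,X_n]\le C(\tau^2n_l+\tau^4n_l^2).\tag{C.1}$$
The first claim follows from $\rho_l^2\le\min(1,\mathcal L_l^2)$.

Now condition on $(X_i,D_i)_{i\le n}$. The outcomes are independent across cubes, and cubes with $N_l=0$ contribute nothing. In any other cube, $T=-N_l^{-1/2}\sum_iD_i\varphi_l(X_i)Y_i$ is sufficient. Its law given $\nu_l$ is $N(\nu_l\sqrt{J_l},1)$. Dropping the index $l$, the divergence contributed by the cube is
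$$-J/2+E\,\Psi(\sqrt JT),\qquad \Psi(y)=\log(\cosh y+\rho\sinh y).$$
By convexity it is at most $J/2$, which proves both bounds when $J>1$.

The function $\Psi$ is the cumulant generating function of a sign with mean $\rho$. So $\Psi'(0)=\rho$, $\Psi''(0)=1-\rho^2$, and its third and fourth derivatives are bounded by an absolute constant. For $J\le1$,
$$ET=\rho\sqrt J,\qquad ET^2=1+J,\qquad |ET^3|\le4\sqrt J,\qquad ET^4\le10.$$
By Taylor's theorem the divergence is $-J/2+\rho^2J+(1-\rho^2)J/2+O(J^2)=\rho^2J/2+O(J^2)$. ∎

### C.2 Proof of Proposition 3.2(b)

Take $\tau=\max(\delta_n,\eta_n)/c_3$. If $\delta_0$ is small and $n$ is large, every $P_{t,\nu}$ belongs to $\mathcal P(\delta_n)$. Also $K\le n$, so $En_l^2\le2(n/K)^2$. By Lemma C.2 and $K\asymp\tau^{-d/s}$,
$$\mathrm{KL}(\mathbb Q_t\|\mathbb Q_0)\le Ct^2\min\{n\tau^2,\ n^2\tau^4/K\}\le Ct^2/r_n(\delta_n)^2.$$
Let $t=2c\,r_n(\delta_n)$ with $c$ small. By Pinsker's inequality, the total variation distance between $\mathbb Q_t$ and $\mathbb Q_0$ is at most $1/2-\alpha$.

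The coefficient is $0$ under every component of $\mathbb Q_0$ and $te_1$ under every component of $\mathbb Q_t$. Hence
$$\mathbb Q_0[|\check\beta|\ge t/2]+\mathbb Q_t[|\check\beta-te_1|\ge t/2]\ge1/2,$$
which gives the first claim. A uniformly valid confidence set contains both $0$ and $te_1$ with $\mathbb Q_0$-probability at least $1-2\alpha-(1/2-\alpha)-o(1)$. This gives the second. ∎

### C.3 Proof of Proposition 3.3(b)

Pass to a subsequence along which $\delta_n\le C_3\epsilon_n$, and take $\tau=C_3\epsilon_n/c_3$. Then $P_{t,\nu}\in\mathcal P(\delta_n)$, $K\to\infty$, $n/K\to\infty$, and $\tau^2n/K=O(1)$. Let
$$\mathcal I_n=\tau^2\sum_lEN_l=n\tau^2\|\psi\|_*^2\to\infty.$$

By (C.1), $E\mathcal L_l^2$ is bounded. So there is $c_4>0$ with $P[\rho_l^2\le1-4c_4]\ge3/4$ for all $l$. Also $EN_l\asymp n/K$ and $\operatorname{Var}N_l\le EN_l$, so $P[N_l\ge EN_l/2]\ge3/4$ for large $n$. It follows that $E[(1-\rho_l^2)N_l]\ge c_4EN_l$.

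For $t=O(\mathcal I_n^{-1/2})$ we have $\sum_lEJ_l^2=O(1/K)$. Lemma C.2 therefore gives
$$\mathrm{KL}(\mathbb Q_t\|\mathbb Q_0)\le(1-c_4)\,t^2\mathcal I_n/2+o(1).\tag{C.2}$$
For such $t$, Lemma C.1 gives $V_{11}^*/n\le\{1+o(1)\}/\mathcal I_n$.

Suppose that $\check\beta$ attains the bound. Fix $z>0$, let $t=(z+\sqrt z+2)/\sqrt{\mathcal I_n}$, and let $\mathcal E=\{\sqrt{\mathcal I_n}\,\check\beta_1>z+1\}$. Then
$$\mathbb Q_0(\mathcal E)\le2\{1-\Phi(z)\}+o(1)\le e^{-z^2/2}+o(1),\qquad \mathbb Q_t(\mathcal E)\ge2\Phi(\sqrt z)-1-o(1).$$
The data processing inequality gives $\mathrm{KL}(\mathbb Q_t\|\mathbb Q_0)\ge\mathbb Q_t(\mathcal E)\log\{1/\mathbb Q_0(\mathcal E)\}-\log2$. Combining this with (C.2) and letting $n\to\infty$,
$$\{2\Phi(\sqrt z)-1\}\frac{z^2}2-\log2\le(1-c_4)\frac{(z+\sqrt z+2)^2}2.$$
The constant $c_4$ does not depend on $z$, so this fails for large $z$. ∎
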